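# Beyond Exponential Widths: Sharp Gaussian Comparison and Structured Estimation under a Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the comparison of widths that underlies norm-regularized regression with sub-exponential designs. Sivakumar, Banerjee and Ravikumar showed that the exponential width of a set in $\mathbb R^p$ is at most $c\sqrt{\log p}$ times its Gaussian width, and this has since been extended to isotropic log-concave vectors. We show that neither independence nor log-concavity is needed, and we find the best constant. For every centered random vector with Poincaré constant $K^2$, the width of any set is at most $(1+o(1))K\sqrt{(\log p)/8}$ times its Gaussian width. The exponential distribution attains this bound asymptotically. For that distribution we also determine the exact constant in every dimension: the $\ell_1$ ball is extremal. Finally, we obtain Gaussian-order recovery bounds for any norm when the rows of the design satisfy a Poincaré inequality.

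## 1 Introduction

In high-dimensional linear regression one observes

$$y=X\theta^*+\omega, \tag{1}$$

where the design $X\in\mathbb R^{n\times p}$ has independent rows and $\omega$ is noise. When the structure of $\theta^*$ is described by a norm $R$, a standard estimator is

$$\hat\theta\in\operatorname*{argmin}_{\theta\in\mathbb R^p}\ \frac1{2n}\|y-X\theta\|_2^2+\lambda_nR(\theta). \tag{2}$$

Its analysis [3, 23] reduces to bounding the *width*

$$w_x(T)=\mathbb E\sup_{u\in T}\langle x,u\rangle$$

of certain sets $T$, for random vectors $x$ built from the design. The Gaussian width $w_g(T)$, where $g\sim N(0,I)$, is well understood for most sets of interest. It is therefore useful to know how much larger other widths can be.

Let $e$ have independent coordinates with density $\frac12\exp(-|t|)$. Sivakumar, Banerjee and Ravikumar [21, Theorem 1] proved by generic chaining that, for every $T\subset\mathbb R^p$,

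$$w_e(T)\le c\sqrt{\log p}\;w_g(T), \tag{3}$$

with an unspecified constant $c$. Their recovery bounds are based on this inequality.

For isotropic log-concave vectors, Eldan and Lehec [10] had proved (3) with an additional third-moment factor. Letwin [16] recently showed that this factor is bounded, so (3) holds for that whole class; see [5, Theorem 1.2]. Brazitikos [8] obtained localized versions. He also showed that for normalized sums of $n$ such vectors the factor improves to $C\sqrt{1+(\log p)/n}$. These arguments use log-concavity, and they do not identify the constant in front of $\sqrt{\log p}$.

Our only assumption is a Poincaré inequality with constant $K^2$. The main result is

$$w_x(T)\le(1+o(1))\,K\sqrt{\frac{\log p}{8}}\;w_g(T), \tag{4}$$

uniformly over centered $x$ and over $T$. The vector $e$ has $K=2$, and we prove that

$$\sup_T\frac{w_e(T)}{w_g(T)}=\frac{1+\frac12+\dots+\frac1p}{\mathbb E\|g\|_\infty}\sim\sqrt{\frac{\log p}{2}}.$$

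Thus the number 8 in (4) is optimal. To leading order, no distribution with the same Poincaré constant has a larger worst-case ratio than the exponential one.

Section 2 describes the setting and our contributions. Section 3 proves the two width comparisons. Section 4 treats the regularization parameter, the restricted eigenvalue condition and the estimation error, and Section 5 concludes.

## 2 Background and Preliminaries

Throughout, $p\ge3$ and $\ell=\log p$. The letters $C,c$ denote positive universal constants, which may vary between occurrences, and $C_K$ depends only on $K$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the Euclidean inner product and norm of vectors, matrices and tensors, and $\|\cdot\|$ for the operator norm. The Jacobian of a map $Y$ is $\nabla Y=(\partial_jY_i)_{ij}$, and $\Pi_V$ is the orthogonal projection onto a subspace $V$.

### 2.1 Problem setup

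**Poincaré inequality:** A random vector $x\in\mathbb R^p$ satisfies $\mathrm{PI}(K)$ if

$$\operatorname{Var}f(x)\le K^2\,\mathbb E\|\nabla f(x)\|_2^2\quad\text{for all smooth Lipschitz }f.$$

This implies $\operatorname{Cov}(x)\preceq K^2I$ and sub-exponential tails for all Lipschitz functions of $x$ [2, Chapter 4]. The vector $e$ satisfies $\mathrm{PI}(2)$ [7]. Every isotropic log-concave vector satisfies $\mathrm{PI}(C)$, by the solution of the Kannan–Lovász–Simonovits conjecture [6]. The property is also preserved, with a change of constant, by Lipschitz maps and bounded perturbations of the log-density. Both operations generally destroy independence and log-concavity.

Some hypothesis beyond sub-exponential marginals is necessary; compare the discussion in [11, Section 3.3]. Let $p=d^2$ and $x=g'\otimes g''$, where $g',g''$ are independent standard Gaussian vectors in $\mathbb R^d$. Then $x$ is isotropic with uniformly sub-exponential marginals. For the set $T$ of unit rank-one matrices, however, $w_x(T)\ge d-1$ while $w_g(T)\le2\sqrt d$.

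**Error set:** For the estimator (2), let $A$ be the set of unit vectors in the cone generated by
$$\{z:R(\theta^*+z)\le R(\theta^*)+R(z)/2\}.$$
Put $\Psi(A)=\sup_{u\in A}R(u)$. We denote the unit ball of $R$ by $\Omega_R$ and the dual norm by $R^*$.

**Deterministic recovery bound:** Suppose that $\lambda_n\ge2R^*(X^T\omega/n)$ and that the restricted eigenvalue (RE) condition $\inf_{u\in A}\|Xu\|_2\ge\kappa\sqrt n$ holds. As in [3], compare the objective (2) at $\hat\theta$ and at $\theta^*$. For $z=\hat\theta-\theta^*$ this gives

$$\frac1{2n}\|Xz\|_2^2\le\lambda_n\Big(\tfrac12R(z)+R(\theta^*)-R(\theta^*+z)\Big)\le\tfrac32\lambda_nR(z).$$

So $z$ lies in the cone over $A$, and

$$\|\hat\theta-\theta^*\|_2\le3\lambda_n\Psi(A)/\kappa^2. \tag{5}$$

### 2.2 Contributions

Theorem 1 proves (4), together with a companion bound whose constants are all explicit. As far as we know, even the order $\sqrt{\log p}$ had not been established under a Poincaré inequality alone, and the sharp constant is new also for log-concave vectors. Theorem 2 gives the exact constant in (3).

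Theorem 3 extends the order-of-magnitude bound of [8] for sums to the Poincaré class. This removes the factor $\sqrt{\log p}$ from the error bounds of [21] for such designs. The constants in Section 4 are not claimed to be sharp.

## 3 Relationship between Gaussian, Exponential and Poincaré Widths

We first collect the tools, then prove the upper bound, and then show that exponential widths attain it.

### 3.1 Generic Chaining, Smoothing and the Diffusion Semigroup

Fix a bounded set $T$ with at least two points. Write $w=w_g(T)$ and $h(z)=\sup_{u\in T}\langle z,u\rangle$. Translating $T$ does not change its width with respect to a centered vector, so we assume $0\in T$. Then $h$ is nonnegative and subadditive. It is $\sqrt{2\pi}\,w$-Lipschitz, because $w\ge\mathbb E\langle g,u\rangle_+=\|u\|_2/\sqrt{2\pi}$ for $u\in T$.

**Generic chaining:** We use Talagrand's comparison theorem, which combines the tail form of the chaining bound with the majorizing measure theorem [22, Sections 1.2 and 2.1]. If a random vector $Z$ satisfies $\mathbb P(|\langle Z,u\rangle|>t)\le2\exp(-t^2/\sigma^2)$ for all unit $u$ and all $t>0$, then

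$$\big(\mathbb E\,h(Z)^2\big)^{1/2}\le C\sigma w. \tag{6}$$

**Smoothing:** For $v>0$ let $h_v(z)=\mathbb E\,h(z+\sqrt v\,g)$, and let $h_0=h$. For $v>0$ this function is smooth and convex, it dominates $h$, and its derivatives of every positive order are bounded. Moreover,

$$\partial_vh_v=\tfrac12\Delta h_v,\qquad h_v(0)=\sqrt v\,w,\qquad \Delta h_v\le w/\sqrt v. \tag{7}$$

The last bound holds because $\Delta h_v(z)=v^{-1/2}\,\mathbb E\langle g,\nabla h(z+\sqrt v\,g)\rangle$ and $\nabla h$ takes values in the closed convex hull of $T$.

We will twice use the following inequality, valid for $H\succeq0$ and any square matrix $J$:

$$\langle HJ,I-J\rangle=\tfrac14\operatorname{tr}H-\big\|H^{1/2}(J-\tfrac12I)\big\|_2^2\le\tfrac14\operatorname{tr}H. \tag{8}$$

**The semigroup:** Let $x$ be centered and satisfy $\mathrm{PI}(K)$. For an independent $g$, the vector $x+\eta g$ satisfies $\mathrm{PI}(\sqrt{K^2+\eta^2})$, and by Jensen's inequality its widths are at least those of $x$. Letting $\eta\to0$ and rescaling, we may assume in all proofs of upper bounds that $K=1$ and that the law $\mu$ of $x$ has a smooth positive density.

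We work on the probability space $(\mathbb R^p,\mu)$ and regard $x$ as the identity map. The Poincaré inequality extends to the Sobolev space $H^1(\mu)$. Let $(P_t)$ be the symmetric Markov semigroup of the Dirichlet form $\mathcal E(f,f')=\mathbb E\langle\nabla f,\nabla f'\rangle$ [2]. It acts entrywise on vectors and matrices. It preserves constants, positivity and expectations, so Jensen's inequality applies to it.

For $f\in L^2(\mu)$, the curve $t\mapsto P_tf$ is continuous in $L^2(\mu)$. For $t>0$ it is differentiable and lies in $H^1(\mu)$, and

$$\mathbb E[\varphi\,\partial_tP_tf]=-\mathcal E(\varphi,P_tf)\quad(\varphi\in H^1(\mu)),\qquad \operatorname{Var}P_tf\le \exp(-2t)\operatorname{Var}f. \tag{9}$$

### 3.2 A Sharp Upper Bound under a Poincaré Inequality

**Theorem 1** *Let $x\in\mathbb R^p$ be centered and satisfy $\mathrm{PI}(K)$. For every bounded $T\subset\mathbb R^p$ with at least two points,*

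$$w_x(T)\le\Big(1+\frac{C}{(\log p)^{1/13}}\Big)\,K\sqrt{\frac{\log p}{8}}\;w_g(T). \tag{10}$$

*In addition, let $D=\operatorname{diam}(T)^2\,\mathbb E\|x\|_2^2\big/\big(K^2w_g(T)^2\big)$, which is at most $2\pi p$. Then*

$$w_x(T)\le K\Big(1+\tfrac12\sqrt{\log\max(D,1)}\Big)\,w_g(T). \tag{11}$$

*Proof:* We split $x=(x-P_tx)+P_tx$. The first lemma handles the first term. It is an analytic form of the forward–backward martingale decomposition of Lyons and Zheng [17], a device used in Banach space geometry in [19].

**Lemma 1** *Let $t>0$.*

*(a) $\mathbb E\,h(x-P_tx)\le\sqrt{t/2}\;w$.*

*(b) Every Lipschitz function $f:\mathbb R^p\to\mathbb R$ satisfies*
$$\mathbb E\exp\Big(f-P_tf-\frac14\int_0^tP_\tau\big(\|\nabla f\|_2^2\big)\,d\tau\Big)\le1.$$

*Proof:* (a) Fix $v_0>0$. For $0\le\tau\le t$ put $Y_\tau=x-P_\tau x$ and $v(\tau)=v_0+(t-\tau)/2$. Write $J=\nabla Y_\tau$ and $H=\nabla^2h_{v(\tau)}(Y_\tau)$. Since $\nabla P_\tau x=I-J$, equations (7), (9) and (8) give

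$$\frac d{d\tau}\mathbb E\,h_{v(\tau)}(Y_\tau)=-\frac14\mathbb E\operatorname{tr}H+\mathbb E\langle HJ,I-J\rangle\le0.$$

Hence $\mathbb E\,h(Y_t)\le\mathbb E\,h_{v_0}(Y_t)\le h_{v_0+t/2}(0)$. Now let $v_0\to0$.

(b) Suppose first that $f$ is bounded. Put
$$\gamma=\|\nabla f\|_2^2,\qquad G_\tau=\int_0^\tau P_v\gamma\,dv,\qquad \phi_\tau=f-P_\tau f-\tfrac14G_\tau.$$
The function $G_\tau$ lies in the domain of the generator, and $\mathcal E(\varphi,G_\tau)=\mathbb E[\varphi(\gamma-P_\tau\gamma)]$. Thus $\phi_\tau$ is bounded, lies in $H^1(\mu)$, and satisfies

$$\mathbb E[\varphi\,\partial_\tau\phi_\tau]=\mathcal E(\varphi,f-\phi_\tau)-\tfrac14\mathbb E[\varphi\gamma].$$

Taking $\varphi=\exp(\phi_\tau)$ gives

$$\frac d{d\tau}\mathbb E\exp(\phi_\tau)=-\mathbb E\Big[\exp(\phi_\tau)\,\big\|\nabla\phi_\tau-\tfrac12\nabla f\big\|_2^2\Big]\le0.$$

As $\phi_0=0$, the claim follows. For unbounded $f$, truncate at $\pm N$. This does not increase $\|\nabla f\|_2$, and the truncations converge in $L^2(\mu)$. Fatou's lemma along a subsequence finishes the proof. ∎

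By (9), $\mathbb E\,h(P_tx)\le\operatorname{diam}(T)\exp(-t)(\mathbb E\|x\|_2^2)^{1/2}=\exp(-t)\sqrt D\,w$. Taking $t=\frac12\log\max(D,1)$ and adding Lemma 1(a) proves (11).

In the worst case this argument takes $t\approx\ell/2$. To obtain (10) we must show that $P_tx$ already has negligible width at $t\approx\ell/4$.

The factor of two comes from higher moments, which decay at a rate close to 4 where the variance decays at rate 2. For scalar functions this rests on the Stroock–Varopoulos computation; see [9]. We need a version for matrices. Poincaré inequalities were applied to trace functionals in [1, 14].

**Lemma 2** *Let $M$ be a measurable function from $\mathbb R^p$ to the symmetric $p\times p$ matrices, with $0\preceq M\preceq bI$ and $\mathbb EM\preceq aI$, where $a>0$. For $r\ge4$ and $t>0$,*

$$\mathbb P\big(\|P_tM\|>2ra\big)\le p\,(b/a)^r\exp\big(-4(1-1/r)^2t\big).$$

*Proof:* Put $B=P_tM$, so that $0\preceq B\preceq bI$ and $\mathbb EB\preceq aI$. Let
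$$\chi(z)=(z-ra)_+^{r/2},\qquad \phi=\chi^2,\qquad m(t)=\mathbb E\operatorname{tr}\phi(B).$$
Then $\phi''=4(1-1/r)(\chi')^2$. For $f\in C^1$, let $f[z,z']$ denote the divided difference, that is, the average of $f'$ between $z$ and $z'$. By the Cauchy–Schwarz inequality,

$$\phi'[z,z']\ge4(1-1/r)\,\chi[z,z']^2.$$

In an eigenbasis of $B$ with eigenvalues $z_i$, we have $(\partial_kf(B))_{ij}=f[z_i,z_j](\partial_kB)_{ij}$ [4, Theorem V.3.3]. Apply this to $f=\phi'$ and to $f=\chi$. Using (9), and then the Poincaré inequality for each entry of $\chi(B)$, we get

$$\begin{aligned}
m'(t)&=-\sum_k\mathbb E\langle\partial_k\phi'(B),\partial_kB\rangle\\
&\le-4(1-1/r)\sum_k\mathbb E\|\partial_k\chi(B)\|_2^2\\
&\le-4(1-1/r)\big(m(t)-\|N\|_2^2\big),\qquad\text{where }N=\mathbb E\chi(B).
\end{aligned}$$

Let $Q$ be the spectral projection of $B$ on $(ra,\infty)$. Then $Q\chi(B)=\chi(B)$ and $\mathbb EQ\preceq\mathbb EB/(ra)\preceq I/r$. Therefore

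$$\|N\|_2^2=\mathbb E\langle QN,\chi(B)\rangle\le\big(\mathbb E\|QN\|_2^2\big)^{1/2}m(t)^{1/2}\le\|N\|_2\sqrt{m(t)/r}.$$

So $\|N\|_2^2\le m(t)/r$, and $m'\le-4(1-1/r)^2m$. Finally, $m(0)\le pb^r$, and $\operatorname{tr}\phi(B)\ge a^r$ whenever $\|B\|>2ra$. Markov's inequality gives the claim. ∎

Together, these lemmas control maps whose Jacobian is small on average in every direction.

**Lemma 3** *Let $0<a\le b$ and $r\ge4$. Let $U:\mathbb R^p\to\mathbb R^p$ be centered and $\sqrt b$-Lipschitz, with $\mathbb E[\nabla U\,\nabla U^T]\preceq aI$. If*

$$4(1-1/r)^2\,t\ge\ell+(r+1)\log(b/a), \tag{12}$$

*then $\mathbb E\,h(P_tU)\le C\sqrt{ra\ell}\;w$.*

*Proof:* Define

$$M=\frac1\ell\int_0^\ell P_\tau\big(\nabla U\,\nabla U^T\big)\,d\tau,\qquad B=P_tM,\qquad Z=P_t(U-P_\ell U).$$

Then $0\preceq M\preceq bI$ and $\mathbb EM\preceq aI$. By Lemma 2 and (12), $\mathbb P(\|B\|>2ra)\le a/b$.

Apply Lemma 1(b) to $f=\langle u,U\rangle$ at time $\ell$, and then Jensen's inequality for $P_t$. This gives

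$$\mathbb E\exp\Big(\langle u,Z\rangle-\frac\ell4\langle Bu,u\rangle\Big)\le1\qquad\text{for all }u\in\mathbb R^p.$$

By Chernoff's bound, for each $\beta>0$ the vector $Z\,\mathbf 1\{\|B\|\le\beta\}$ satisfies the hypothesis of (6) with $\sigma^2=\ell\beta$. Use this with $\beta=2ra$. Use it again with $\beta=b$, for which the indicator equals one. By Cauchy–Schwarz,

$$\mathbb E\,h(Z)\le C\sqrt{2ra\ell}\;w+C\sqrt{b\ell}\;w\;\mathbb P(\|B\|>2ra)^{1/2}\le C\sqrt{ra\ell}\;w.$$

It remains to bound $P_tU-Z=P_{t+\ell}U$. The Poincaré inequality gives $\mathbb E\|U\|_2^2\le ap$, so $\mathbb E\|P_{t+\ell}U\|_2^2\le a/p$ by (9). Hence $\mathbb E\,h(P_{t+\ell}U)\le\sqrt{2\pi a/p}\;w$. ∎

The identity map does not have a small Jacobian. The next lemma corrects this outside a subspace of much lower dimension, at a small cost in width. Its construction was suggested by the link between contractions and convex order in [12].

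**Lemma 4** *Let $V\subset\mathbb R^p$ be a subspace, $\alpha>0$ and $\Lambda\ge1$. There are an orthogonal decomposition $V=V'\oplus V''$ and a centered $2\Lambda$-Lipschitz map $U$ such that*

$$\dim V'\le\frac{\dim V}{\alpha\Lambda^2},\qquad \mathbb E[\nabla U\,\nabla U^T]\preceq2\alpha I,\qquad \mathbb E\,h(\Pi_{V''}x-U)\le\frac{w}{2\sqrt\alpha}.$$

*Proof:* Let $Y$ minimize

$$\mathcal F(Y)=\alpha\,\mathbb E\|Y\|_2^2+\mathbb E\|\Pi_V-\nabla Y\|_2^2$$

over all $\Lambda$-Lipschitz maps $\mathbb R^p\to V$. These maps form a closed convex subset of $H^1(\mu;V)$, on which $\mathcal F$ is continuous and strongly convex. So the minimizer exists. It is centered, since subtracting a nonzero mean would decrease $\mathcal F$.

Write $J=\nabla Y$. Let $V'\subset V$ be spanned by the eigenvectors of $\mathbb E[(\Pi_V-J)(\Pi_V-J)^T]$ with eigenvalue greater than $2\alpha$. Let $V''$ be its orthogonal complement in $V$, and set $U=\Pi_{V''}(x-Y)$. This map is centered and $2\Lambda$-Lipschitz, and the second assertion holds by construction.

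*The dimension of $V'$.* Put $\delta=\Lambda^{-2}$ and consider the competitor
$$\widetilde Y=\Pi_{V'}x+(1-\delta)\Pi_{V''}Y.$$
Its squared Lipschitz constant is at most $1+(1-\delta)^2\Lambda^2\le\Lambda^2$. The functional $\mathcal F$ is the sum of contributions from the components in $V'$ and in $V''$.

The $V'$ contribution is at least $2\alpha\dim V'$ for $Y$. For $\widetilde Y$ it equals $\alpha\,\mathbb E\|\Pi_{V'}x\|_2^2\le\alpha\dim V'$. The $V''$ contribution is convex and nonnegative, and it equals $\dim V''$ at the zero map. It therefore increases by at most $\delta\dim V''$ from $Y$ to $\widetilde Y$. Minimality now gives $\alpha\dim V'\le\delta\dim V$.

*The width.* Let $\psi$ be smooth and convex with bounded Hessian, and suppose $\psi=\psi\circ\Pi_V$. For small $\varepsilon>0$, the map $z\mapsto z-\varepsilon\nabla\psi(z)$ is 1-Lipschitz and preserves $V$. So $Y-\varepsilon\nabla\psi(Y)$ is a competitor. Write $H=\nabla^2\psi(Y)=\Pi_VH$. The one-sided derivative of $\mathcal F$ at $\varepsilon=0$, together with (8), yields

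$$\alpha\,\mathbb E\langle Y,\nabla\psi(Y)\rangle\le\mathbb E\langle HJ,\Pi_V-J\rangle=\mathbb E\langle HJ,I-J\rangle\le\tfrac14\,\mathbb E\,\Delta\psi(Y). \tag{13}$$

Let $\bar h=h\circ\Pi_{V''}$, the support function of $\Pi_{V''}T$, and smooth it as in (7). For $0\le\tau\le1$ let $v(\tau)=(1-\tau^2)/(4\alpha)$. For $0<\tau<1$, apply (13) to $\psi(z)=\bar h_{v(\tau)}(\tau z)$. This shows that

$$\frac d{d\tau}\mathbb E\,\bar h_{v(\tau)}(\tau Y)=\mathbb E\big\langle Y,\nabla\bar h_{v(\tau)}(\tau Y)\big\rangle-\frac\tau{4\alpha}\,\mathbb E\,\Delta\bar h_{v(\tau)}(\tau Y)\le0.$$

Comparing the endpoints gives $\mathbb E\,\bar h(Y)\le\mathbb E\,\bar h(g)/(2\sqrt\alpha)$. By Jensen's inequality $\mathbb E\,\bar h(g)\le w$. Since $\Pi_{V''}x-U=\Pi_{V''}Y$, the last assertion follows. ∎

We can now prove (10). Choose

$$r=\lceil4\ell^{1/13}\rceil,\qquad k=r^2,\qquad \alpha=(r\ell)^{-1/2},\qquad \Lambda^2=2p^{1/k}/\alpha.$$

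Start with $V_0=\mathbb R^p$. Apply Lemma 4 to $V_j$ to obtain $V_j'$, $V_j''$ and $U_j$, and continue with $V_{j+1}=V_j'$. Each step divides the dimension by at least $2p^{1/k}$. Hence $V_k=\{0\}$, and for every $t$,

$$x=(x-P_tx)+\sum_{j<k}P_t\big(\Pi_{V_j''}x-U_j\big)+\sum_{j<k}P_tU_j. \tag{14}$$

Each $U_j$ satisfies the assumptions of Lemma 3 with $a=2\alpha$ and $b=4\Lambda^2$, so that $b/a=4r\ell\,p^{1/k}$. Choose $t$ to give equality in (12):

$$t=\frac{\ell+(r+1)\big(\ell/r^2+\log(4r\ell)\big)}{4(1-1/r)^2}\le\frac\ell4\Big(1+\frac Cr\Big).$$

Bound the first term of (14) by Lemma 1(a), the first sum by Jensen's inequality and Lemma 4, and the second sum by Lemma 3. By subadditivity of $h$,

$$\frac{w_x(T)}{w}\le\sqrt{\frac t2}+\frac{k}{2\sqrt\alpha}+Ck\sqrt{r\alpha\ell}\le\sqrt{\frac\ell8}\Big(1+\frac Cr\Big)+Cr^{9/4}\ell^{1/4}.$$

Our choice of $r$ makes the last term at most $C\sqrt\ell/r$, and (10) follows. ∎

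### 3.3 The Exact Constant for the Exponential Width

**Theorem 2** *For every $p\ge1$ and every nonempty bounded $T\subset\mathbb R^p$,*

$$w_e(T)\le\frac{1+\frac12+\dots+\frac1p}{\mathbb E\|g\|_\infty}\;w_g(T), \tag{15}$$

*with equality when $T$ is the unit $\ell_1$ ball.*

*Proof:* Let $N(z)$ be the average of $h(Oz)$ over all signed permutation matrices $O$. Then $\mathbb EN(e)=w_e(T)$ and $\mathbb EN(g)=w_g(T)$. The function $N$ is convex, positively homogeneous and invariant under signed permutations. In particular it is nondecreasing in each $|z_j|$.

Let $\phi(t)=-\log\mathbb P(|g_1|>t)$ for $t\ge0$, and couple the two vectors by $e_j=\operatorname{sign}(g_j)\,\phi(|g_j|)$. The Gaussian tail is log-concave and $\phi(0)=0$, so $\phi(t)/t$ is nondecreasing. With $S=\|g\|_\infty$, we get $|e_j|\le|g_j|\,\phi(S)/S$ for all $j$. Thus

$$w_e(T)\le\mathbb E[\phi(S)\psi(S)],\qquad w_g(T)=\mathbb E[S\psi(S)],\qquad\text{where }\psi(s)=\mathbb E[N(g/S)\mid S=s].$$

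Given $S=s$, one of the numbers $|g_j|/s$ equals 1. The others are independent, with density proportional to $\exp(-s^2t^2/2)$ on $[0,1]$. These laws decrease stochastically as $s$ increases, because their likelihood ratios are monotone. Hence $\psi$ is nonincreasing.

For an independent copy $S'$ of $S$, it follows that

$$\mathbb E\Big[SS'\Big(\frac{\phi(S)}S-\frac{\phi(S')}{S'}\Big)\big(\psi(S)-\psi(S')\big)\Big]\le0.$$

Expanding the product gives $\mathbb E[\phi(S)\psi(S)]\;\mathbb ES\le\mathbb E\phi(S)\;\mathbb E[S\psi(S)]$. Finally, $\mathbb E\phi(S)=\mathbb E\|e\|_\infty=\sum_{j\le p}1/j$. This proves (15). The $\ell_1$ ball has $h=\|\cdot\|_\infty$, which gives equality. ∎

Since $e$ satisfies $\mathrm{PI}(2)$ and $\mathbb E\|g\|_\infty\sim\sqrt{2\log p}$, the two theorems match.

**Corollary 1** *Take the supremum over all centered $x\in\mathbb R^p$ satisfying $\mathrm{PI}(K)$ and all bounded $T$ with $w_g(T)>0$. As $p\to\infty$,*

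$$\sup_{x,\,T}\frac{w_x(T)}{w_g(T)}=(1+o(1))\,K\sqrt{\frac{\log p}{8}}.$$

*The same holds if $x$ is also required to be log-concave.*

## 4 Recovery Bounds

In this section the rows $x_1,\dots,x_n$ of $X$ are i.i.d., centered and isotropic, and they satisfy $\mathrm{PI}(K)$. In particular $K\ge1$. The noise is independent of $X$, with $\mathbb E\exp(|\omega_i|/\nu)\le2$ for each $i$. We verify the two hypotheses of (5).

### 4.1 Regularization Parameter

The vector $X^T\omega$ is a weighted sum of rows. For such sums, the factor $\sqrt{\log p}$ multiplies only the largest weight.

**Theorem 3** *For every $a\in\mathbb R^n$ and every nonempty bounded $T\subset\mathbb R^p$,*

$$\mathbb E\sup_{u\in T}\Big\langle\sum_ia_ix_i,u\Big\rangle\le CK\big(\|a\|_2+\sqrt{\log p}\,\|a\|_\infty\big)\,w_g(T). \tag{16}$$

*Proof:* Isotropy plays no role here, so we use the normalization and notation of Section 3.1. We expand in Appell polynomials and cumulants. Related expansions under exponential tilting occur in the work on the Kannan–Lovász–Simonovits conjecture [6].

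*Step 1: Appell polynomials.* Let $\Gamma(\theta)=\log\mathbb E\exp\langle\theta,x\rangle$, and let $\mathcal K_d=\nabla^d\Gamma(0)$ be the cumulant tensors. For $\theta$ near 0, define polynomials $\mathcal A_d$ with values in the symmetric tensors by

$$\exp\big(\langle\theta,x\rangle-\Gamma(\theta)\big)=\sum_{d\ge0}\langle\mathcal A_d(x),\theta^{\otimes d}\rangle.$$

Comparing coefficients gives $\mathcal A_0=1$ and, for $d\ge1$ and symmetric $W$,

$$\mathbb E\mathcal A_d=0,\qquad \mathbb E[x\otimes\mathcal A_d]=\frac{\mathcal K_{d+1}}{d!},\qquad \partial_j\langle\mathcal A_d,W\rangle=\langle\mathcal A_{d-1},W_j\rangle.$$

Here $W_j$ is $W$ with its first index fixed at $j$. Iterating the Poincaré inequality gives $\mathbb E\langle\mathcal A_d,W\rangle^2\le\|W\|_2^2$.

For a smooth $\psi$ with bounded derivatives, set $\rho_m[\psi]=\psi-\sum_{d=0}^m\langle\mathcal A_d,\mathbb E\nabla^d\psi\rangle$ and $\rho_{-1}[\psi]=\psi$. For $m\ge0$ this remainder is centered, and $\partial_j\rho_m[\psi]=\rho_{m-1}[\partial_j\psi]$. The same iteration gives

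$$\mathbb E\,\rho_m[\psi]^2\le\mathbb E\|\nabla^{m+1}\psi\|_2^2. \tag{17}$$

*Step 2: cumulants.* By Step 1, $M_{ij}=\mathbb E[\mathcal A_i\otimes\mathcal A_j]$ has operator norm at most 1 as a $p^i\times p^j$ matrix. Also,

$$\Gamma(\theta+\eta)-\Gamma(\theta)-\Gamma(\eta)=\log\Big(1+\sum_{i,j\ge1}\langle M_{ij},\theta^{\otimes i}\otimes\eta^{\otimes j}\rangle\Big).$$

Compare terms of bidegree $(i,j)$. As a bilinear form on symmetric tensors, $\mathcal K_{i+j}/(i!\,j!)$ is a linear combination of tensor products of the matrices $M_{i'j'}$. The coefficients have modulus at most 1. The terms are indexed by pairs of compositions of $i$ and $j$, so there are at most $2^{i+j}$ of them.

Thus, for any split of the indices of $\mathcal K_d$ into two nonempty groups, the resulting matrix has operator norm at most $b_d=2^dd!$. A split with one row index gives $\|\mathcal K_d\|_2^2\le pb_d^2$. Each of these matrices therefore has Schatten $r$-norm at most $p^{1/r}b_d$ for $r\ge2$.

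*Step 3: matrix chaos.* Let $\mathrm{He}_k(g)$ be the Hermite tensors, defined by
$$\exp\big(\langle\theta,g\rangle-\|\theta\|_2^2/2\big)=\sum_k\langle\mathrm{He}_k(g),\theta^{\otimes k}\rangle/k!.$$
We claim that

$$\mathbb E\big\|\mathcal K_{k+2}(\mathrm{He}_k(g),\cdot,\cdot)\big\|\le b_{k+2}\big(C(k+\ell)\big)^{k/2}. \tag{18}$$

For $k=0$ this is Step 2. For $k\ge1$, write $g=k^{-1/2}\sum_{i\le k}g^{(i)}$ with independent standard Gaussian vectors $g^{(i)}$. Testing against the generating function shows that

$$\mathcal K_{k+2}(\mathrm{He}_k(g),\cdot,\cdot)=k^{k/2}\,\mathbb E\big[\mathcal K_{k+2}(g^{(1)},\dots,g^{(k)},\cdot,\cdot)\mid g\big].$$

The noncommutative Khintchine inequality [20, Section 9.8] states that, for $r\ge2$ and matrices $N_j$,

$$\Big(\mathbb E\Big\|\sum_jg_jN_j\Big\|_{S_r}^r\Big)^{1/r}\le C\sqrt r\,\max\Big(\big\|[N_1\cdots N_p]\big\|_{S_r},\ \big\|[N_1^T\cdots N_p^T]\big\|_{S_r}\Big).$$

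Apply it successively to $g^{(1)},\dots,g^{(k)}$, as in [13]. Each application moves one index to the rows or to the columns. By Step 2, the left side of (18) is at most $(Ckr)^{k/2}p^{1/r}b_{k+2}$. The choice $r=2+\ell/k$ proves (18).

*Step 4: adding one row.* Fix $\sigma>0$ and let $F=h_{2\sigma^2}$. We show that, for every $z\in\mathbb R^p$,

$$\big|\mathbb E\langle x,\nabla F(z+tx)\rangle\big|\le C|t|\,w/\sigma\qquad\text{whenever }|t|\le c\sigma/\sqrt\ell. \tag{19}$$

Expand each function $x\mapsto\partial_jF(z+tx)$ as in Step 1, with $m=\lceil\ell\rceil$. This gives

$$\mathbb E\langle x,\nabla F(z+tx)\rangle=\sum_{k=0}^{m-1}\frac{t^{k+1}}{(k+1)!}\,\mathbb E\big\langle\mathcal K_{k+2},\nabla^{k+2}F(z+tx)\big\rangle+\mathrm{Rem}.$$

Gaussian integration by parts gives
$$\nabla^{k+2}F(z')=\sigma^{-k}\,\mathbb E\big[\mathrm{He}_k(g)\otimes\nabla^2h_{\sigma^2}(z'+\sigma g)\big].$$
The Hessian here is positive semidefinite, with trace at most $w/\sigma$ by (7). By (18), the $k$-th term of the sum has modulus at most
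$$4(k+2)\,\frac{|t|w}{\sigma}\Big(\frac{C|t|\sqrt\ell}{\sigma}\Big)^k.$$
If $c$ is small enough, these terms sum to at most $C|t|w/\sigma$.

Integration by parts and Bessel's inequality, applied to the coordinates of $\nabla h$, give $\|\nabla^{m+2}F\|_2\le\sigma^{-m-1}\sqrt{(m+1)!}\,\sqrt{2\pi}\,w$ everywhere. By (17) and $\mathbb E\|x\|_2^2\le p$,

$$|\mathrm{Rem}|\le\sqrt{2\pi p}\;\frac{|t|w}\sigma\Big(\frac{|t|\sqrt{m+1}}{\sigma}\Big)^m\le\frac{C|t|w}{\sigma},$$

since $m\ge\log p$ and $c$ is small. This proves (19).

*Step 5: summation.* We may assume $a\ne0$. Take $\sigma=\|a\|_2+\sqrt\ell\,\|a\|_\infty/c$. Integrating (19) gives $\mathbb EF(z+a_ix_i)\le F(z)+Ca_i^2w/\sigma$ for every $z$. Adding the independent rows one at a time,

$$\mathbb E\,h\Big(\sum_ia_ix_i\Big)\le\mathbb EF\Big(\sum_ia_ix_i\Big)\le\sqrt2\,\sigma w+\frac{C\|a\|_2^2\,w}{\sigma}\le C\sigma w.\qquad∎$$

The assumption on the noise gives $\mathbb E\|\omega\|_2\le\nu\sqrt{2n}$ and $\mathbb E\|\omega\|_\infty\le\nu\log(2n)$. Conditioning on $\omega$ and taking $T=\Omega_R$ yields the following bound.

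**Corollary 2** *For any norm $R$, if $n\ge\log p\,\log^2(2n)$, then*

$$\mathbb E\,R^*\Big(\frac1nX^T\omega\Big)\le\frac{C_0K\nu\,w_g(\Omega_R)}{\sqrt n},$$

*where $C_0$ is a universal constant.*

### 4.2 The RE condition

**Theorem 4** *Let $A\subseteq S^{p-1}$ be nonempty. If $n\ge C_K\big(w_g(A)^2+w_g(A)\sqrt{\log p}\big)$, then with probability at least $1-\exp(-cn/K^4)$,*

$$\inf_{u\in A}\frac1{\sqrt n}\|Xu\|_2\ge\frac1{144K^2}.$$

*Proof:* We use Mendelson's small-ball inequality [18], in the form of [23, Proposition 5.1]. For $\xi,t>0$, with probability at least $1-\exp(-t^2/2)$,

$$\inf_{u\in A}\|Xu\|_2\ge\xi\sqrt n\,\inf_{u\in A}\mathbb P\big(|\langle x_1,u\rangle|\ge2\xi\big)-2W_n-\xi t.$$

Here $W_n=\mathbb E\sup_{u\in A}\langle n^{-1/2}\sum_i\varepsilon_ix_i,u\rangle$, with independent random signs $\varepsilon_i$.

For a unit vector $u$, the Poincaré inequality gives $\mathbb E\langle x_1,u\rangle^4\le1+4K^2\le5K^2$. By the Paley–Zygmund inequality, $\mathbb P(|\langle x_1,u\rangle|\ge1/2)\ge1/(9K^2)$. Theorem 3, applied conditionally on the signs, gives $W_n\le CK(1+\sqrt{\ell/n})\,w_g(A)$. Under our assumption on $n$, this implies $2W_n\le\sqrt n/(144K^2)$. Take $\xi=1/4$ and $t=\sqrt n/(18K^2)$. ∎

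### 4.3 Recovery Bounds for General, $\ell_1$ and Group-Sparse Norms

Combining (5), Theorem 4, Corollary 2 and Markov's inequality gives the estimation error.

**Corollary 3** *Let $R$ be any norm, with error set $A$, and let $0<\delta<1$. Suppose that*

$$n\ge C_K\big(w_g(A)^2+\log p\,\log^2(2n)\big),\qquad \lambda_n=\frac{2C_0K\nu\,w_g(\Omega_R)}{\delta\sqrt n}.$$

*Then, with probability at least $1-\delta-\exp(-cn/K^4)$,*

$$\|\hat\theta-\theta^*\|_2\le\frac{C_K\,\nu}{\delta}\cdot\frac{\Psi(A)\,w_g(\Omega_R)}{\sqrt n}.$$

The sample size condition can be checked using $w_g(A)\le\Psi(A)\,w_g(\Omega_R)$. In the two examples below, $K$, $\nu$ and $\delta$ are fixed.

**$\ell_1$ norm:** For an $s$-sparse $\theta^*$ we have $\Psi(A)\le4\sqrt s$ and $w_g(\Omega_R)\le\sqrt{2\log(2p)}$. The error is $O\big(\sqrt{s\log p/n}\big)$.

**Group-sparse norm:** Take $N_{\mathcal G}$ disjoint groups of size at most $m$, of which $s_{\mathcal G}$ are active. Then $\Psi(A)\le4\sqrt{s_{\mathcal G}}$ and $w_g(\Omega_R)\le\sqrt m+\sqrt{2\log N_{\mathcal G}}$. The error is $O\big(\sqrt{s_{\mathcal G}(m+\log N_{\mathcal G})/n}\big)$.

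Both rates improve those of [21, Corollaries 6 and 7] by $\sqrt{\log p}$. For the Lasso this order is already known under weaker tail assumptions [15]. What Corollary 3 adds is an arbitrary norm, with neither independent coordinates nor log-concavity.

## 5 Conclusions

The comparison between exponential and Gaussian widths is a consequence of the Poincaré inequality alone, and its best constant is asymptotically $K\sqrt{(\log p)/8}$. For the exponential distribution, the $\ell_1$ ball is exactly extremal in every dimension. When enough rows are summed the logarithmic factor disappears, which gives Gaussian-order recovery bounds for any norm.

Two questions remain open. We do not expect the exponent $1/13$ in the lower-order term of (10) to be optimal. We also have not determined the best constant for log-concave vectors normalized by their covariance instead of their Poincaré constant.
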